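# OPTIMAL CONDITIONING OF THE RITZ METHOD WITH NON-NEGATIVE COORDINATE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1.** We study the minimization of the functional
$$J(v)=\mathcal E(v)-2(f,v),\qquad \mathcal E(v)=(Av,v),$$
over the non-negative functions $v$ on a set $V$ of $N$ nodes. The matrix $A$ is symmetric and positive definite. It is called a *Stieltjes matrix* if, in addition, its off-diagonal entries are non-positive.

Kaplan [1] proposed to seek solutions of obstacle problems in the form $\sum a_i\xi_i$ with $\xi_i\ge0$ and $a_i\ge0$, allowing the coordinate functions $\xi_i$ to be linearly dependent. He expected the sign conditions to soften the ill-conditioning of the classical Ritz method. We determine how well conditioned the resulting quadratic programs can be.

A system $\xi_1,\dots,\xi_M$ of non-negative functions will be called *$K$-stable* for $A$ if

1° every $v\ge0$ can be written as $\sum a_i\xi_i$ with $a\ge0$ and $|a|^2\le\mathcal E(v)$;

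2° $\mathcal E(\sum a_i\xi_i)\le K|a|^2$ for all $a\in R^M$.

Here $|\cdot|$ is the Euclidean norm, and the constant in 1° has been fixed by scaling. The number $K$ plays the role of the condition number of the Ritz matrix. Without the sign conditions, any $A$-orthonormal basis would give $K=1$.

**Theorem 1.** *Every Stieltjes matrix of order $N\ge2$ has a $K$-stable system of $M$ functions with*
$$K\le C\log N,\qquad M\le CN\log^7N,$$
*where $C$ is an absolute constant.*

The system does not depend on $f$, and the bounds do not depend on the entries of $A$. The order of $K$ cannot be improved. Let $A_n$, $n\ge3$, be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,n-1\}^d$, with diagonal entries $2d$.

**Theorem 2.** *(a) If $d\ge2$, every $K$-stable system for $A_n$, of any size, has $K\ge c_d\log n$.*

*(b) Let $d\ge3$ and $\alpha>0$. If every function of the system satisfies $\#\operatorname{supp}\xi_i\ge\alpha(\operatorname{diam}\operatorname{supp}\xi_i)^d$, then $K\ge c_{d,\alpha}\,n^{2-4/d}(\log n)^{-2/d}$.*

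For unconstrained problems, a uniformly conditioned redundant system is formed by the hat functions of all levels of a mesh hierarchy [2]. The closest earlier results under constraints are those of Tai [3] and Badea [4], who use the same functions. Their stability constants grow as a power of $\log n$ for $d=2$ and as a power of $n$ for $d=3$. Matching upper and lower bounds for monotone multigrid were recently obtained in [5], where the lower bound uses, as ours does, functions vanishing on a chosen set of nodes.

Theorem 2(a) applies to all systems. Part (b) shows that for $d\ge3$ no system of hat functions or B-splines on cubes can attain Theorem 1. We use the occupation times of random walks instead. Their supports are thin enough to avoid a zero set of small capacity.

Now let $Q=(0,1)^d$ and take $\int_Q|\nabla v|^2$ as the energy. A sequence of finite systems $\{\xi_i^\ell\}$ of non-negative functions in $H^1_0(Q)$ will be called a *uniformly stable Ritz scheme* if two conditions hold. First, 2° holds with one $K$ for all $\ell$. Second, every $v\ge0$ in $H_0^1(Q)$ is a limit of sums $\sum_i a_i^\ell\xi_i^\ell$ with $a^\ell\ge0$ and $\limsup|a^\ell|^2\le\int_Q|\nabla v|^2$. This is the approximation condition of [1] with control of the coefficients.

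**Theorem 3.** *A uniformly stable Ritz scheme exists if and only if $d=1$.*

Obstructions to non-negative frames in $L_2$ were studied in [6]. The present obstruction is different, since in $L_2$ the normalized indicators of small cubes do form a uniformly stable scheme.

Theorem 1 is proved in Sections 2–5, Theorem 2 in Section 6 and Theorem 3 in Section 7. Applications are given in Section 8. Constants $c,C$ are absolute in Sections 2–5, and $t_+=\max(t,0)$.

**2.** Put $\mathcal D(f)=-\min_{v\ge0}J(v)$. The minimizer $u$ satisfies $Au\ge f$, with equality where $u>0$, and $\mathcal D(f)=\mathcal E(u)$.

**Lemma 1.** *Conditions 1° and 2° are equivalent, respectively, to the inequalities*
$$\mathcal D(f)\le\sum_i(f,\xi_i)_+^2,\qquad \sum_i(f,\xi_i)^2\le K(f,A^{-1}f)\qquad(f\in R^N).\tag{1}$$

*Proof.* The second equivalence expresses the equality of the norms of an operator and its adjoint. For the first, let $\Gamma(v)=\min\{|a|^2:a\ge0,\ \sum a_i\xi_i=v\}$, with $\min\emptyset=+\infty$. This function is convex and closed, and
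$$\sup_v\,[2(f,v)-\Gamma(v)]=\sum_i(f,\xi_i)_+^2.$$
Condition 1° says that $\Gamma$ is at most the function equal to $\mathcal E$ on the cone $v\ge0$ and to $+\infty$ elsewhere. This is equivalent to the opposite inequality between the conjugates. ∎

By (1), proportional functions $t_1\xi,t_2\xi,\dots$ may be replaced by the single function $(\sum t_i^2)^{1/2}\xi$. Also, replacing $A$ by $ZAZ$, with $Z$ positive and diagonal, does not change the attainable values of $K$ and $M$.

Let $A$ be a Stieltjes matrix with spectral condition number at most $T$, where $T\ge3$. Scale it so that its spectrum lies in $[1/T,1]$. The inverse of a Stieltjes matrix is entrywise non-negative, so $z=A^{-1}\mathbf 1$ is positive. Put
$$Z=\operatorname{diag}z,\qquad \omega_x=z_x^2,\qquad \Omega=Z^2,\qquad P=Z^{-1}(I-A)Z,$$
and replace $A$ by $ZAZ=\Omega(I-P)$. The matrix $P$ is non-negative, its row sums are less than 1, its spectrum lies in $[0,1-1/T]$, and $\Omega P$ is symmetric.

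Adjoin a node $o$ at which all functions vanish. Set $P_{xo}=1-\sum_{y\in V}P_{xy}$ and $c_{xy}=\omega_xP_{xy}$. Then
$$\mathcal E(v)=\sum_e c_e(\nabla_ev)^2,\tag{2}$$
$$T^{-1}\sum_x\omega_xv_x^2\le\mathcal E(v)\le\sum_x\omega_xv_x^2.\tag{3}$$
Here $e$ runs over the edges of a connected graph on $V\cup\{o\}$, and $\nabla_ev$ is the difference of $v$ along $e$.

Let $q=\lceil\log_2T\rceil$. For $0\le j\le q$, let $W_j$ be the set of walks $p=(x_0,\dots,x_n)$ in $V$ with $n=2^j$ and
$$\pi(p):=\omega_{x_0}P_{x_0x_1}\cdots P_{x_{n-1}x_n}>0.$$
Reversal of a walk preserves $\pi$. With $\delta_x$ denoting the indicator of $x$, put
$$w_p=2^{-j}\pi(p),\qquad L_p=\Omega^{-1}\left(\tfrac12\delta_{x_0}+\delta_{x_1}+\dots+\delta_{x_{n-1}}+\tfrac12\delta_{x_n}\right).$$
We also admit one-point walks $x\in V$, with $w_x=\omega_x$ and $L_x=\delta_x/\omega_x$. Let $W$ be the set of all these walks, and let $B=2q+3$.

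The next estimate is a form of the variance bound of Kipnis and Varadhan [7].

**Lemma 2.** $\ \sum_{p\in W}w_p(f,L_p)^2\le B\,(f,A^{-1}f)$.

*Proof.* By (3), the one-point walks contribute at most $(f,A^{-1}f)$.

Fix $n=2^j$ and consider all fragments $(x_s,\dots,x_t)$ with $0\le s\le t\le n$. Give a fragment the weight $\pi(x_s,\dots,x_t)$, multiplied by $P_{x_so}$ if $s>0$ and by $P_{x_to}$ if $t<n$. The probabilities of all continuations in either direction add up to 1. Hence, for $i\le k$, the fragments containing the times $i,k$ and having $x_i=x$, $x_k=y$ have total weight $\omega_x(P^{k-i})_{xy}$.

Let $g=\Omega^{-1}f$, let $\theta_0=\theta_n=\frac12$, and let the other $\theta_i$ equal 1. Sum $(\sum_{i=s}^t\theta_ig(x_i))^2$ over the weighted fragments. Those with $s=0$, $t=n$ form $W_j$, so
$$\sum_{p\in W_j}\pi(p)(f,L_p)^2\le\sum_{i,k}\theta_i\theta_k\,(g,\Omega P^{|i-k|}g)\le2n\,(g,\Omega(I-P)^{-1}g).$$
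The last step uses the spectral theorem and the bound $\sum_k\lambda^{|i-k|}\le2/(1-\lambda)$ for $0\le\lambda<1$. Thus each $W_j$ contributes at most $2(f,A^{-1}f)$. ∎

**3.** We now expand non-negative functions in the $L_p$, at a cost that does not depend on the number of levels. Walks are joined in pairs, and any excess in the resulting coefficients is left behind on the lower level. An entropy pays for all these excesses together. The connection between the entropy of a chain and the energy of the square root of its density goes back to Donsker and Varadhan [8].

**Lemma 3.** *If $0\le\psi\le1$, there are numbers $0\le b_p\le3$ such that*
$$\psi^2=\sum_{p\in W}w_pb_pL_p,\qquad \sum_{p\in W}w_pb_p^2\le31\,\mathcal E(\psi).$$

*Proof.* For a function $a\ge0$ on $W_j$ define
$$S_ja=\sum_{p\in W_j}w_pa(p)L_p,\qquad \bar a(x)=\frac1{\omega_x}\sum_{p:\,x_0=x}\pi(p)a(p),\qquad H(a)=\sum_{p\in W_j}\pi(p)a(p)\log\frac{a(p)}{\bar a(x_0)}.$$
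Terms with $a(p)=0$ are zero. The number $\bar a(x)$ is the mean of $a$ for the chain started at $x$, if $a$ is set equal to zero on walks reaching $o$. Jensen's inequality therefore gives $H(a)\ge0$.

*The first level.* Let $g=\psi^2$ and $a_0(x,y)=\min(g_x,g_y)$. Then $S_0a_0=\bar a_0\le g$. Give the one-point walks the coefficients
$$b_x=g_x-\bar a_0(x)=\sum_{y\in V\cup\{o\}}P_{xy}(g_x-g_y)_+.$$
Since $(g_x-g_y)_+\le2\psi_x(\psi_x-\psi_y)_+$, we have $\sum\omega_xb_x^2\le4\mathcal E(\psi)$.

For any random variable $X\ge0$ and any $t>0$,
$$\mathbb E\,X\log\frac X{\mathbb EX}\le\mathbb E\left(X\log\frac Xt-X+t\right)\le\frac{\mathbb E(X-t)^2}t.$$
Apply this with $t=g_x$ at each node where $g_x>0$. The result is
$$H(a_0)\le4\mathcal E(\psi).\tag{4}$$

*Passage to the next level.* Suppose that $a_j$ is invariant under reversal, $0\le a_j\le3$, and $\bar a_j\le g$. Every walk of $W_{j+1}$ is a concatenation $pp'$ of two walks of $W_j$ at a node $y$. We have $\pi(pp')=\pi(p)\pi(p')/\omega_y$ and $L_{pp'}=L_p+L_{p'}$. For a function $h$ on $W_{j+1}$ define $h^\downarrow$ on $W_j$ by
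$$\pi(p)h^\downarrow(p)=\tfrac12\sum_{p'}\pi(pp')h(pp')+\tfrac12\sum_{p'}\pi(p'p)h(p'p).$$
Then $S_{j+1}h=S_jh^\downarrow$. Put
$$\tilde a(pp')=\frac{a_j(p)\,a_j(p')}{\bar a_j(y)}\quad(0/0=0),\qquad a_{j+1}=\min(\tilde a,3).$$
Both functions are invariant under reversal. Since $a_j$ is invariant, both marginals of the measure $\pi\tilde a$ equal $\pi a_j$. Consequently
$$\tilde a^\downarrow=a_j,\qquad \overline{\tilde a}=\bar a_j,\qquad H(\tilde a)=2H(a_j).$$
In particular $\bar a_{j+1}\le g$.

On $W_j$ define $b=(\tilde a-a_{j+1})^\downarrow$. Then $0\le b\le a_j\le3$ and $S_ja_j=S_jb+S_{j+1}a_{j+1}$. Let
$$\sigma_j=\sum_{W_j}\pi b=\sum_{W_{j+1}}\pi\,(\tilde a-3)_+.$$
On the segment $a^t=a_{j+1}+t(\tilde a-3)_+$, $0\le t\le1$, we have
$$\frac d{dt}H(a^t)=\sum_{p:\,\tilde a(p)>3}\pi(p)(\tilde a(p)-3)\log\frac{a^t(p)}{\overline{a^t}(x_0)}\ge\sigma_j,$$
because $a^t(p)\ge3$ and $\overline{a^t}(x_0)\le1$ in every term. Hence $H(a_{j+1})\le2H(a_j)-\sigma_j$. Divide by $2^{j+1}$ and sum over $j$. Using $H\ge0$ and (4), we obtain
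$$\sum_{j<q}\sum_{p\in W_j}w_pb_p^2\le3\sum_{j<q}2^{-j}\sigma_j\le6H(a_0)\le24\,\mathcal E(\psi).$$

*The last level.* Put $b=a_q$ on $W_q$. This completes the expansion of $g$. By (3), the contribution of this level to $\sum w_pb_p^2$ is at most $3\cdot2^{-q}\sum\omega_x\psi_x^2\le3\mathcal E(\psi)$. ∎

**Lemma 4.** *Every $v\ge0$ has an expansion $v=\sum_{p\in W}w_pb_pL_p$ with*
$$0\le b_p\le24\min_{x\in p}v_x,\qquad \sum_pw_pb_p^2\le C_0\,\mathcal E(v),$$
*where $C_0$ is an absolute constant.*

*Proof.* We use dyadic truncation in the manner of Maz'ya [9]. Let $\eta(t)=\sqrt{t/2}\,\cos(\frac\pi2\log_2t)$ for $\frac12<t<2$, and $\eta(t)=0$ otherwise. This function is Lipschitz, and $0\le\eta\le1$. For $k\in\mathbb Z$ put $\psi_k=\eta(2^{-k}v)$. Then $v=\sum_k2^{k+1}\psi_k^2$. On each edge at most four of the differences $\nabla_e\psi_k$ are non-zero, so (2) gives $\sum_k4^k\mathcal E(\psi_k)\le C\mathcal E(v)$.

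Let $b^{(k)}$ be the coefficients given by Lemma 3 for $\psi_k$, and put $b=\sum_k2^{k+1}b^{(k)}$. If $b_p^{(k)}>0$, then $\psi_k>0$ at every node of $p$, and hence $2^{k-1}<v<2^{k+1}$ on $p$. For a given $p$ this happens for at most two values of $k$. Both bounds follow. ∎

By Lemmas 1, 2 and 4, the functions $\sqrt{C_0w_p}\,L_p$ form a $C\log T$-stable system. It remains to reduce their number and to remove the dependence on $T$.

**4.** The number is reduced by random sampling. We follow Rudelson's method [10], with weights involving effective resistances as in the sparsification of graphs and hypergraphs [11, 12]. The additional point is to keep track of which walks avoid the zeros of the solution.

We use two standard facts (see [13]).

(i) *The dual Sudakov inequality.* Given $m\ge2$ linear functionals of norm at most 1 on a Euclidean space and $0<t\le1$, the unit ball can be divided into at most $\exp(Ct^{-2}\log m)$ parts, on each of which every functional varies by at most $t$.

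(ii) *Chaining.* Let $Y\subset[-1,1]^M$, $M\ge2$ and $\Lambda\ge\log M$. Suppose that for each $t\in[1/M,1]$ the set $Y$ can be divided into at most $\exp(C\Lambda t^{-2})$ parts of $\ell_\infty$-diameter at most $3t$. Then, for independent random signs $\epsilon_i$ and $r=\sup_Y|y|$,
$$\mathbb E\sup_{y\in Y}\Big|\sum_i\epsilon_iy_i^2\Big|\le C'(1+\Lambda^{3/2}r).$$
Indeed, the increments are subgaussian with parameter $2r\|y-y'\|_\infty$. Each of the $O(\log M)$ dyadic scales contributes $O(r\sqrt\Lambda)$, and the remainder at $t=1/M$ is at most 6.

**Lemma 5.** *Let $T\ge3$ bound both the order $N$ and the condition number of a Stieltjes matrix. Then the matrix has a $C\log T$-stable system of at most $CN\log^7T$ functions.*

*Proof.* Put $\beta=48B$, $F_p(u)=(Au,L_p)$ and $U=\{u\ge0:\mathcal E(u)=1\}$. For $u\ge0$ let
$$\phi_p(u)=\min\Big\{F_p(u)_+,\ \beta\min_{x\in p}u_x\Big\}.$$
Expand $u\in U$ by Lemma 4. If $F_p\le\beta\min_pu$, then $b_pF_p\le b_p\phi_p$. Otherwise $b_pF_p\le24F_p^2/\beta$. Lemma 2 therefore gives
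$$1=\sum_pw_pb_pF_p(u)\le\Big(C_0\sum_pw_p\phi_p(u)^2\Big)^{1/2}+\frac12.$$
Thus
$$\sum_pw_p\phi_p(u)^2\ge\frac1{4C_0}\qquad(u\in U).\tag{5}$$

*The sample.* Let $R(x,y)=\max_u(u_x-u_y)^2/\mathcal E(u)$ be the effective resistance, and let $R_p$ be its sum over the steps of $p$. Effective resistance is a metric, so $R(x,y)\le R_p$ for $x,y\in p$. From (2) we have $\sum_ec_eR(e)=\operatorname{tr}(AA^{-1})=N$. Each step of the walks in $W_j$ has marginal weights at most $c_{xy}$, whence $\sum_{W_j}w_pR_p\le2N$. Taking the trace in Lemma 2 gives $\sum_Ww_p\mathcal E(L_p)\le BN$. Therefore
$$s_p:=\mathcal E(L_p)+\beta^2R_p\qquad\text{satisfies}\qquad S:=\sum_pw_ps_p\le CB^3N.$$

Choose $p_1,\dots,p_M$ independently with probabilities $w_ps_p/S$, and abbreviate the index $p_i$ to $i$. Put $\rho^2=S/M$, $\Lambda=\log(MT)$ and $y_i(u)=\phi_i(u)/\sqrt{s_i}$. On $U$ we have $0\le y_i\le1$.

*The covering estimate.* We show that, for every sample, the set $Y=\{y(u):u\in U\}$ satisfies the hypothesis of (ii). The functionals
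$$F_i(u)/\sqrt{s_i},\qquad \beta(u_x-u_{x'})/\sqrt{s_i}\quad(x,x'\in p_i)\tag{6}$$
have norm at most 1 with respect to $\sqrt{\mathcal E}$, and there are at most $M(1+N^2)$ of them. By (i), divide $U$ into at most $\exp(C\Lambda t^{-2})$ parts on which they vary by at most $t$.

Fix a part and a point $u^0$ in it. Let $I=\{i:F_i(u^0)>t\sqrt{s_i}\}$. For $i\notin I$ we have $0\le y_i\le2t$ on this part. Go through $I$ in order of increasing $s_i$, retaining a walk if it has no node in common with those already retained. Let $I_0$ be the set of retained indices.

Non-negative functions with disjoint supports have non-positive $A$-scalar product. Hence $h=\sum_{I_0}L_i/\sqrt{s_i}$ has $\mathcal E(h)\le\#I_0$, and
$$t\,\#I_0\le(Au^0,h)\le\sqrt{\#I_0}.$$
Thus $\#I_0\le t^{-2}$.

Let $x^i$ be the initial node of $p_i$. By (3), $u_x^2\le T/\omega_x$ on $U$, and $s_i\ge\mathcal E(L_i)\ge1/(4T\omega_{x^i})$. So $\beta u_{x^i}/\sqrt{s_i}$ lies in $[0,2\beta T]$. Subdivide the part so that these quantities vary by at most $t$ for all $i\in I_0$. This takes at most $(1+2\beta T/t)^{1/t^2}\le\exp(C\Lambda t^{-2})$ pieces.

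Every $p_i$ with $i\in I$ shares a node $x'$ with some $p_k$, where $k\in I_0$ and $s_k\le s_i$. For $x\in p_i$ write
$$u_x=(u_x-u_{x'})+(u_{x'}-u_{x^k})+u_{x^k}.$$
It follows that $\beta u_x/\sqrt{s_i}$ varies by at most $3t$ on each piece. So does $y_i$, as required.

*The choice of $M$.* Let
$$\tilde B=\sup_{\mathcal E(u)=1}\rho^2\sum_i\frac{F_i(u)^2}{s_i},\qquad \Delta=\sup_{u\in U}\Big|\rho^2\sum_iy_i(u)^2-\sum_pw_p\phi_p(u)^2\Big|.$$
In $\Delta$, the second sum is the expectation of the first. Also $\rho^2|y(u)|^2\le\tilde B$. Apply symmetrization and (ii), once to $Y$ and once to the first family in (6) on the whole unit sphere. This gives
$$\max\{\mathbb E\Delta,\ \mathbb E\tilde B-B\}\le C\rho^2+C\rho\Lambda^{3/2}(\mathbb E\tilde B)^{1/2}.$$
For $M=\lceil C_1N\log^7T\rceil$, the quantity $\rho^2B\Lambda^3$ tends to zero as $C_1\to\infty$, uniformly in $N\le T$. For a large absolute $C_1$ we get $\mathbb E\tilde B\le2B$ and $\mathbb E\Delta\le1/(24C_0)$. By Markov's inequality, some sample has $\tilde B\le6B$ and $\Delta\le1/(8C_0)$.

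For this sample put $\xi_i=\rho\sqrt{8C_0/s_i}\,L_i$. The second inequality in (1) holds with $K=48C_0B$. For the first we may assume $\mathcal D(f)=1$, so that the minimizer $u$ belongs to $U$. If $\phi_i(u)>0$, then $u>0$ on $p_i$. Hence $f=Au$ on $p_i$, and $(f,L_i)=F_i(u)\ge\phi_i(u)$. By (5),
$$\sum_i(f,\xi_i)_+^2\ge8C_0\,\rho^2\sum_iy_i(u)^2\ge1.\qquad∎$$

**5.** Let $A$ now be an arbitrary Stieltjes matrix of order $N\ge2$. We reduce it to matrices whose condition numbers are polynomial in $N$. Contracting heavy edges and deleting light ones is a customary device, but here it has to respect positivity.

After scaling, (2) holds with all $c_e<1$. There are at most $N^2$ edges. Put $\theta=256N^5$, $\mu_s=\theta^{-s}$ and $t_s=\mu_{s-2}$. For $s\ge1$, call *$s$-clusters* the components of the graph on $V\cup\{o\}$ formed by the edges with $c_e\ge t_s$. Let $U_s$ be the space of functions that are constant on $s$-clusters and vanish at $o$. It is zero for large $s$. Put $\mathcal E_s(g)=\mathcal E(g)+\mu_s|g|^2$.

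**Lemma 6.** *(a) If $g_s\in U_s$, then $\mathcal E(\sum g_s)\le4\sum\mathcal E_s(g_s)$.*

*(b) Every $v\ge0$ is a sum of non-negative $g_s\in U_s$ with $\sum\mathcal E_s(g_s)\le12\,\mathcal E(v)$.*

*Proof.* (a) Suppose $\mu_{k+1}\le c_e<\mu_k$. Then $\nabla_eg_s=0$ for $s\ge k+3$. By the Cauchy inequality,
$$c_e\Big(\sum_{s<k}\nabla_eg_s\Big)^2\le\frac4\theta\sum_s\mu_s|g_s|^2.$$
Split $\nabla_e\sum g_s$ into this sum and the three terms $s=k,k+1,k+2$. Squaring and summing over the edges proves (a).

(b) Let $\mathcal E(v)=1$ and $v_0=v$. Define $v_s$ as the minimizer of $\mathcal E(g)+\mu_s|v_{s-1}-g|^2$ subject to $g\le v_{s-1}$, and put $r_s=v_{s-1}-v_s\ge0$. Passing to the positive part does not increase the functional, so $v_s\ge0$. The optimality conditions say that $Av_s\le\mu_sr_s$, with equality where $r_s>0$. Therefore
$$\mathcal E(v_{s-1})=\mathcal E(v_s)+\mathcal E(r_s)+2\mu_s|r_s|^2,\qquad\text{and}\qquad\sum_s\mathcal E_s(r_s)\le1.$$

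For $t\ge0$, the sum of $Av_s$ over the set $\{v_s>t\}$ equals the sum of $c_e|\nabla_ev_s|$ over the edges leaving that set. Hence, for every edge,
$$c_e|\nabla_ev_s|\le\mu_s\sum_xr_s(x)\le\sqrt{N\mu_s}.$$
The bound $c_e|\nabla_ev_s|\le\sqrt{N\mu_s}$ also holds for $s=0$, because $c_e<1$. It follows that $v=\sum r_s$ and
$$c_e|\nabla_er_s|\le I_s:=2\sqrt{Nt_s/\theta}.$$

On each $s$-cluster let $g_s$ be the minimum of $r_s$, and put $h_s=r_s-g_s$. Then $0\le h_s\le NI_s/t_s$. Use this bound on the edges with $c_e<t_s$, and the equality $\nabla_eh_s=\nabla_er_s$ on the others. We obtain
$$\sum_s\sqrt{c_e}\,|\nabla_eh_s|\le2\sqrt{N^3/\theta}\,\sum_s\min\{c_e/t_s,\ t_s/c_e\}^{1/2}\le8\sqrt{N^3/\theta}.$$
Consequently both $\mathcal E(\sum h_s)$ and $\sum\mathcal E(h_s)$ are at most $64N^5/\theta=\frac14$.

We have written $v=\sum g_s+v'$ with $\sum\mathcal E_s(g_s)\le3$, $v'\ge0$ and $\mathcal E(v')\le\frac14$. Repeat the construction for $v'$, and continue in the same way. The norms of the successive expansions add up to at most $2\sqrt3$. ∎

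*Proof of Theorem 1.* Delete from $\mathcal E_s$ the edges with $c_e<\mu_{s+1}$. The resulting form $\mathcal E_s'$ satisfies $\mathcal E_s'\le\mathcal E_s\le2\mathcal E_s'$. As a basis of $U_s$ take the indicators of the $s$-clusters not containing $o$. In this basis $\mathcal E_s'$ has a Stieltjes matrix with spectrum in $[\mu_s,T\mu_s]$, where $T=3N^2\theta^2$.

Call such a cluster *active* if an edge with $c_e\ge\mu_{s+1}$ leaves it, and let $N_s$ be the number of active $s$-clusters. The matrix is the direct sum of a block on the active clusters and a diagonal matrix. Apply Lemma 5 to the block, and take the normalized indicator of each remaining cluster. By Lemma 6, the union of these systems over $s$, multiplied by $\sqrt{12}$, is $C\log N$-stable for $A$.

Any two clusters are nested or disjoint, so at most $2N$ different subsets of $V$ occur as clusters. An active $s$-cluster is properly contained in an $(s+3)$-cluster. Hence $\sum N_s\le6N$, and the blocks supply at most $CN\log^7N$ functions. After proportional functions are merged, the indicators supply at most $2N$ more. ∎

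**6.** We prove the lower bounds in a form that also covers limits of systems. Let $\nu$ be a finite measure on the non-negative vectors of Euclidean length 1 such that, for all $f$,
$$\mathcal D(f)\le\int(f,\xi)_+^2\,d\nu,\qquad\int(f,\xi)^2\,d\nu\le K(f,A^{-1}f).\tag{7}$$
A $K$-stable system gives such a measure, with mass $|\xi_i|^2$ at $\xi_i/|\xi_i|$. Taking $f=\delta_x$ and summing over $x$ shows that the total mass of $\nu$ is at most $K\operatorname{tr}A^{-1}$.

We test (7) on functions with randomly placed zeros. The zeros have the determinantal distribution of the roots of a random spanning forest [14]; identity (9) below is also known [15].

**Lemma 7.** *Let $A$ be a Stieltjes matrix, let $\nu$ satisfy (7), and let $G^\mu=(A+\mu I)^{-1}$ with $\mu>0$. Then for $f\ge0$*
$$(f,G^\mu f)\le\int(f,\xi)^2\exp\Big(-\mu\sum_{x\in\operatorname{supp}\xi}G^\mu_{xx}\Big)\,d\nu.$$

*Proof.* For $Y\subset V$ let $A_Y$ be the principal submatrix. The function $A_Y^{-1}f_Y$, extended by zero, is non-negative. Hence $\mathcal D(f-t\mathbf 1_{V\setminus Y})\ge(f_Y,A_Y^{-1}f_Y)$ for every $t$. Letting $t\to\infty$ in (7), we find
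$$(f_Y,A_Y^{-1}f_Y)\le\int_{\operatorname{supp}\xi\subset Y}(f,\xi)^2\,d\nu.\tag{8}$$

Since $\det(A+\mu I)=\sum_Y\mu^{N-\#Y}\det A_Y$, we may choose $Y$ at random with probability $\mu^{N-\#Y}\det A_Y/\det(A+\mu I)$. Apply the same determinant identity to $A+tff^{\mathsf T}$ and differentiate at $t=0$. This gives
$$\mathbb E\,(f_Y,A_Y^{-1}f_Y)=(f,G^\mu f).\tag{9}$$
For $X\subset V$, Hadamard's inequality gives
$$\mathbb P(Y\supset X)=\frac{\det(A+\mu\operatorname{diag}\mathbf 1_{V\setminus X})}{\det(A+\mu I)}=\det(I-\mu G^\mu_X)\le\prod_{x\in X}(1-\mu G^\mu_{xx}).$$
It remains to take the expectation in (8). ∎

*Proof of Theorem 2.* Constants may now depend on $d$ and $\alpha$. Since always $K\ge1$, we may assume that $n$ is large.

(a) We use only (7). Let $\gamma=\log n$ for $d=2$ and $\gamma=1$ for $d\ge3$. The eigenvalues of $A_n$ are comparable to $|k|^2/n^2$, $k\in\{1,\dots,n-1\}^d$. Hence $\operatorname{tr}A_n^{-1}\le C\gamma n^d$.

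Let $f$ be the indicator of $V'=V\cap[n/4,3n/4]^d$. For $n^{-2}\le\mu\le n^{-1}$ we claim that
$$(f,G^\mu f)\ge cn^d/\mu,\qquad G^\mu_{xx}\ge c\gamma\quad(x\in V').$$
Both bounds follow from the inequality $(h,G^\mu h)\ge(h,v)^2/(\mathcal E(v)+\mu|v|^2)$. For the first, take $v(x)=\prod_i\sin(\pi x_i/n)$. For the second, take $v=\delta_x$ if $d\ge3$. If $d=2$, take $v(y)=\big(\log\frac{\sqrt n}{1+|y-x|}\big)_+$, which has $v(x)=\frac12\log n$, $\mathcal E(v)\le C\log n$ and $|v|^2\le Cn$.

Let $k_\xi=\#(V'\cap\operatorname{supp}\xi)$. Then $(f,\xi)^2\le k_\xi$, and Lemma 7 yields
$$cn^d/\mu\le\int k_\xi\exp(-c\gamma\mu k_\xi)\,d\nu.$$
Integration over $\mu\in[n^{-2},n^{-1}]$ gives
$$cn^d\log n\le C\gamma^{-1}K\operatorname{tr}A_n^{-1}\le CKn^d.$$

(b) Take $f=\mathbf 1$ and $\mu=n^{-2}$. Since $G^\mu_{xx}\ge1/(2d+1)$ at all nodes, Lemma 7 gives
$$cn^{d+2}\le\sum_i(\mathbf 1,\xi_i)^2\exp(-cn^{-2}\,\#\operatorname{supp}\xi_i).$$
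For a suitable $C_2$, the functions with more than $C_2n^2\log n$ nodes in their support contribute at most $n^{-2}K(\mathbf 1,A_n^{-1}\mathbf 1)\le CKn^d$.

The other supports have diameter at most $r=C(n^2\log n)^{1/d}$. Let $f_1(x)=\cos(x_1/r)$ and $f_2(x)=\sin(x_1/r)$. Since $\cos1>\frac12$, these functions $\xi_i$ satisfy $(\mathbf 1,\xi_i)^2\le4(f_1,\xi_i)^2+4(f_2,\xi_i)^2$. Each $f_k$ is the first difference in $x_1$ of a function bounded by $Cr$. Summation by parts gives $(f_k,A_n^{-1}f_k)\le Cr^2n^d$. By (1), these functions contribute at most $CKr^2n^d$. Hence $K\ge cn^2/r^2$. ∎

**7.** *Proof of Theorem 3.* Suppose that $d\ge2$ and that a uniformly stable scheme exists. Fix $n$, and let $\mathcal E$ be the form of $A_n$. Let $\vartheta$ be the trapezoidal function equal to 1 on $[-\frac14,\frac14]$ and to 0 outside $[-\frac34,\frac34]$. For a grid function $v$ put
$$(\mathcal Iv)(y)=\sum_xv_x\prod_i\vartheta(ny_i-x_i).$$
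For $\xi\in H_0^1(Q)$, let $(\mathcal R\xi)_x$ be the mean of $\xi$ over the cube $\|ny-x\|_\infty\le\frac14$. Both operators preserve non-negativity, and $\mathcal R\mathcal I$ is the identity. The integer translates of $\vartheta$ sum to 1. This fact and the Poincaré–Friedrichs inequalities give
$$\int_Q|\nabla\mathcal Iv|^2\le C_3n^{2-d}\mathcal E(v),\qquad\mathcal E(\mathcal R\xi)\le C_3n^{d-2}\int_Q|\nabla\xi|^2,$$
with $C_3$ independent of $n$.

The grid functions $\eta_i^\ell=(C_3n^{2-d})^{1/2}\mathcal R\xi_i^\ell$ satisfy 2° with constant $C_3^2K$. Every grid function $v\ge0$ is a limit of their non-negative combinations with $\limsup|a^\ell|^2\le\mathcal E(v)$. Hence $\mathcal D(f)\le\liminf_\ell\sum_i(f,\eta_i^\ell)_+^2$. The measures associated with these systems have bounded mass, and any weak limit point satisfies (7) with constant $C_3^2K$. Section 6 now gives $C_3^2K\ge c\log n$. This is impossible for large $n$.

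Now let $d=1$. Use the meshes of step $h_j=m^{-j}$, where the integer $m\ge2$ will be chosen below. The $\ell$-th system consists of the interior hat functions of levels $j\le\ell$, each multiplied by $h_j^{1/2}$. Let $g_j,g_k$ be combinations of levels $j\le k$, with coefficient vectors $a_j,a_k$. Since $g_j'$ is constant on each cell of level $j$, we have $|\int g_j'g_k'|\le4m^{-(k-j)/2}|a_j||a_k|$. This proves 2°.

Extend all functions by zero. For a cell $I$, let $\delta_I(g)$ be the uniform distance from $g$ to the affine functions on the tripled interval $3I$. With sums taken over the cells of level $j$, put
$$\Delta_j(g)^2=\sum_I\delta_I(g)^2,\qquad\|g\|_j^2=\sum_I\max_Ig^2.$$
Clearly $\Delta_j(g)\le\sqrt3\|g\|_j$ and $\|g\|_j\le\|g\|_{j+1}$. We need the following case of Dorronsoro's estimate [16]:
$$\sum_jm^j\Delta_j(v)^2\le C\int v'^2.\tag{10}$$
To verify it, split $v$ at frequency $1/h_j$. Apply Taylor's formula to the low-frequency part, and the scaled embedding $H^{3/4}\subset C$ to the high-frequency part. This bounds the $j$-th term by
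$$C\int\min\{(h_j\tau)^2,\ |h_j\tau|^{-1/2}\}\,\tau^2|\hat v(\tau)|^2\,d\tau,$$
and summation over $j$ gives (10).

Let $v\ge0$ be piecewise linear on level $\ell$, and put $v_\ell=v$. Given $v_{j+1}$, let $v_j$ be piecewise linear on level $j$, with nodal values
$$v_j(x)=\Big(v_{j+1}(x)-8\max_{I\ni x}\delta_I(v_{j+1})\Big)_+.$$
Then $v_0=0$. We check that $v_j\le v_{j+1}$ on a cell $I=[x,x']$, writing $\delta=\delta_I(v_{j+1})$.

- If $v_{j+1}\ge2\delta$ at both ends, then $v_j$ lies at least $2\delta$ below the chord of $v_{j+1}$, while $v_{j+1}$ is within $2\delta$ of that chord.
- If, say, $v_{j+1}(x)<2\delta$, then $v_{j+1}(x')\le2v_{j+1}(x)-v_{j+1}(2x-x')+4\delta\le8\delta$. In this case $v_j=0$ on $I$.

The errors $\varepsilon_j=\|v-v_j\|_j$ satisfy $\varepsilon_\ell=0$ and
$$\varepsilon_j\le\varepsilon_{j+1}+C\Delta_j(v_{j+1})\le C_4(\varepsilon_{j+1}+\Delta_j(v)),$$
where $C_4$ does not depend on $m$. Fix $m\ge4C_4^2$. Squaring, summing and using (10), we get $\sum m^j\varepsilon_j^2\le C\int v'^2$.

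Since $0\le v_{j+1}-v_j\le v-v_j$, the coefficients of $v_{j+1}-v_j$ on level $j+1$ are non-negative, and their squares sum to at most $m^{j+2}\varepsilon_j^2$. Thus $v$ has a non-negative expansion with $|a|^2\le C\int v'^2$. For a general $v\ge0$ in $H_0^1(0,1)$, apply this to its nodal interpolants. A fixed rescaling of the systems completes the proof. ∎

**8.** We give four applications of Theorem 1.

*Finite elements.* Consider the form $\int(\nabla v\cdot D\nabla v+d_0v^2)$ on continuous piecewise linear functions with zero boundary values, on a shape-regular simplicial mesh with $N\ge2$ interior nodes. Suppose that on each simplex $\tau$
$$\alpha_\tau I\le D\le\lambda\alpha_\tau I,\qquad\beta_\tau\le d_0\le\lambda\beta_\tau,$$
where the numbers $\alpha_\tau>0$ and $\beta_\tau\ge0$ are arbitrary. The form is then equivalent to the Stieltjes form
$$\sum_\tau\Big(\alpha_\tau h_\tau^{d-2}\sum_{x,y\in\tau}(v_x-v_y)^2+\beta_\tau h_\tau^d\sum_{x\in\tau}v_x^2\Big),$$
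where $h_\tau$ is the diameter of $\tau$ and $x,y$ run over its vertices. Passing to an equivalent form multiplies $K$ by at most the ratio of the equivalence constants. So Theorem 1 applies with a constant depending only on $d$, $\lambda$ and the shape regularity. Mesh grading and jumps of the coefficients between simplices do not enter.

*Constraints on the boundary.* Suppose that, as in the second example of [1], non-negativity is required only at $N_\Gamma\ge2$ of the nodes. A Schur complement of a Stieltjes matrix is again a Stieltjes matrix. Apply Theorem 1 to the complement on these nodes, and extend the resulting functions with minimal energy. Then add, with unrestricted coefficients, an $A$-orthonormal basis of the functions vanishing at these nodes. The analogues of 1° and 2° hold with $K\le C\log N_\Gamma$.

*The quadratic program.* For a $K$-stable system, minimizing $J(\sum a_i\xi_i)$ over $a\ge0$ gives the exact solution $u$. The gradient is $2K$-Lipschitz, and some minimizer has $|a|^2\le\mathcal E(u)$. Also $\mathcal E(v-u)\le J(v)-J(u)$ for $v\ge0$. The accelerated projected gradient method [17], started from $a=0$, therefore produces feasible functions $u^k$ with
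$$\mathcal E(u^k-u)\le\frac{4K}{(k+1)^2}\,\mathcal E(u).$$

*Two-sided bounds for the optimal value.* Since $f\le Au$ and $\xi_i\ge0$, Lemma 1 gives
$$\mathcal D(f)\le\sum_i(f,\xi_i)_+^2\le K\,\mathcal D(f)\qquad\text{for all }f.$$
For a Stieltjes matrix, $O(N\log^7N)$ fixed linear functionals of the load thus determine the optimal value within a factor $O(\log N)$.

The assumptions made above are needed. A linearly independent system satisfying 1° consists of multiples of the $\delta_x$, so for $A_n$ it has $K\ge cn^2$. The Stieltjes property cannot be omitted either. For $A=I+\mathbf 1\mathbf 1^{\mathsf T}$, condition 1° with $v=\delta_x$ forces the functions supported at $x$ to satisfy $\sum\xi_i(x)^2\ge\frac12$. Taking $f=\mathbf 1$ in (1) then gives $K\ge(N+1)/2$.

We do not claim that the exponent 7 is best possible. Nor do we bound the arithmetic cost of constructing or applying the system, whose functions may have large supports. For graph Laplacians, a solver running in nearly linear time was obtained by different means in [18].

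**References.**

1. Kaplan A.A. Penalty methods and some applications of mathematical programming. *Optimization Techniques, IFIP Technical Conference*, Springer, 1975.
2. Bramble J., Pasciak J., Xu J. Parallel multilevel preconditioners. *Math. Comp.*, 55, 1990.
3. Tai X.-C. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, 93, 2003.
4. Badea L. Global convergence rate of a standard multigrid method for variational inequalities. *IMA J. Numer. Anal.*, 34, 2014.
5. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.
6. Powell A., Spaeth A. Nonnegativity constraints for structured complete systems. *Trans. Amer. Math. Soc.*, 368, 2016.
7. Kipnis C., Varadhan S.R.S. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 104, 1986.
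8. Donsker M., Varadhan S.R.S. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28, 1975.
9. Maz'ya V. *Sobolev spaces*. Springer, 1985.
10. Rudelson M. Random vectors in the isotropic position. *J. Funct. Anal.*, 164, 1999.
11. Spielman D., Srivastava N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40, 2011.
12. Lee J.R. Spectral hypergraph sparsification via chaining. *Proc. STOC*, 2023.
13. Ledoux M., Talagrand M. *Probability in Banach spaces*. Springer, 1991.
14. Avena L., Gaudillière A. Two applications of random spanning forests. *J. Theoret. Probab.*, 31, 2018.
15. Mutný M., Dereziński M., Krause A. Convergence analysis of block coordinate algorithms with determinantal sampling. *Proc. AISTATS*, 2020.
16. Dorronsoro J. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95, 1985.
17. Beck A., Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.
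18. Chen L., Peng R., Wang D. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.
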